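# Distributed Convex Optimization With State-Dependent Interactions: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Alaviani and Elia (2021) asserts that a distributed gradient algorithm with diminishing step sizes reaches the optimum whenever a jointly connected family of graphs occurs infinitely often. We show with two agents that this theorem is false, so it has no proof at its stated strength. We then give a short, self-contained proof of a corrected theorem for the same algorithm, with smooth strongly convex costs and continuous doubly stochastic weights. It suffices that time can be divided into jointly connected windows whose step-size sums tend to zero, while the total sum diverges. The windows may have unbounded length. For weights whose zero pattern does not depend on the state, a slightly weaker window condition is necessary and sufficient for convergence to the optimum. For such weights, our proof therefore covers every instance in which the published conclusion is true.**

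***Index Terms*—Distributed optimization, state-dependent weights, switching graphs, diminishing step sizes, counterexample.**

## I. Introduction

In consensus-based optimization, each agent combines a gradient step on a private cost with an average of its neighbors' states. Convergence is usually proved under *B-connectivity*, which requires the graphs in any $B$ consecutive iterations to have a strongly connected union [2], [3]. Models of flocking [4] and of mobile communication [5] add a further feature: the links depend on the agents' states.

Alaviani and Elia [1] study an algorithm with both state-dependent weights and switching graphs. Their Theorem 1 replaces B-connectivity by the requirement that a jointly connected family of graphs occur infinitely often, with no restriction on the waiting times. A version for random graphs is stated in [6].

Long waiting times are known to matter in related problems. In federated learning, agents that do not communicate move toward their own minimizers, an effect called client drift [7]. Shi and Johansson [8] give necessary and sufficient connectivity conditions for continuous-time consensus to withstand disturbances. Bianchi, Fort, and Hachem [9] let the communication rate of a random network vanish, provided that it does so slowly relative to the step size. Wu and Lu [10] do obtain optimality with arbitrary waiting times, but for a dual method in which an isolated agent does not move.

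When the waiting times are bounded, the algorithm of [1] is close to the hybrid steepest descent method for quasi-nonexpansive operators, analyzed under intermittent control in [11]. We regard that case as essentially known.

**Contribution:** We show that Theorem 1 of [1] is false (Theorem 1 below). We know of no earlier correction. Since the published statement cannot be proved, we prove it with a condition linking the waiting times to the step sizes (Theorem 2). For weights with a fixed zero pattern, including constant and Cucker–Smale weights, this condition is also necessary (Theorem 3). The convergence proof uses one variance identity, one descent inequality, and compactness. It invokes no lemma of [1] and no outside convergence theorem.

Several ingredients are borrowed. The variance identity is the standard quadratic Lyapunov argument for averaging (cf. [12]). Step 2 of our proof is a perturbed, windowed form of the convergence of products of doubly stochastic matrices with diagonals bounded away from zero. That fact is due to Touri and Nedić; see [13, Theorem 8] for a short proof and [14] for a related argument. The alternative used in Step 3, that the error either is small or decreases, is classical for subgradient methods [15].

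Section II contains the only lemma, and Section III describes the model. Section IV gives the counterexample and the corrected theorem, and Section V applies the results to the warehouse problem of [1]. Section VI concludes. The converse and two corollaries are proved in the appendices.

*Notations:* Norms are Euclidean. A vector $y\in\Re^{mn}$ has blocks $y_1,\dots,y_m\in\Re^n$, and an $m\times m$ matrix $\Phi$ acts on it by $(\Phi y)_i=\sum_j\Phi_{ij}y_j$. The iterate at time $t$ is $x_t$, with blocks $x_{i,t}$. A *window* is a nonempty finite interval $[r,q)$ of nonnegative integers.

## II. Preliminaries

A nonnegative square matrix is *doubly stochastic* if each row and each column sums to one. These matrices form a compact convex set that is closed under multiplication.

**Lemma 1:** Let $\Phi$ be doubly stochastic and $z=\Phi y$. Then $\|z\|\le\|y\|$. If equality holds, then $z_i=y_j$ whenever $\Phi_{ij}>0$.

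*Proof:* Since row $i$ sums to one, $\sum_j\Phi_{ij}\|y_j-z_i\|^2=\sum_j\Phi_{ij}\|y_j\|^2-\|z_i\|^2$. Summing over $i$ and using the column sums gives

$$\|y\|^2-\|z\|^2=\sum_{i,j}\Phi_{ij}\|y_j-z_i\|^2. \qquad\blacksquare$$

## III. Problem Formulation

Each agent $i\in\mathcal V=\{1,\dots,m\}$ has a cost $f_i:\Re^n\to\Re$. The problem is

$$\min_y\ f(y):=\sum_{i=1}^m f_i(y_i)\quad\text{subject to}\quad y_1=\dots=y_m. \tag{1}$$

At time $t$ the agents use a graph $\mathcal G_t$ from a finite set $G$. At state $y$, the graph $\mathcal G$ has an $m\times m$ weight matrix $W(y,\mathcal G)$. The *union at $y$* of a family of graphs has an arc from $j$ to $i$ when $W_{ij}(y,\mathcal G)>0$ for some member $\mathcal G$.

Assumptions 1–4 below are those of [1], with the same numbering, except that we allow each weight to depend on the whole state.

**Assumption 1:** For each $\mathcal G\in G$, the matrix $W(y,\mathcal G)$ is continuous in $y$ and doubly stochastic for every $y$.

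**Assumption 2:** The union of $G$ is strongly connected at every state.

**Definition 1:** For a window $J$, let $\Gamma(J,y)$ be the union at $y$ of $\{\mathcal G_t:t\in J\}$, with directions ignored. The window is *connected* if $\Gamma(J,y)$ is connected for every $y$. The graph sequence is *B-connected* if, for some $B$, every window of length $B$ is connected.

**Remark 1:** Ignoring directions loses nothing. A doubly stochastic matrix carries equal total weight in the two directions across any cut, so a connected union is strongly connected.

**Definition 2:** The weights have *fixed support* if, for each $\mathcal G$ and $i\ne j$, the function $W_{ij}(\cdot,\mathcal G)$ is either everywhere positive or identically zero.

## IV. Main Results

The algorithm of [1] is

$$x_{t+1}=\alpha_t\big(x_t-\beta\nabla f(x_t)\big)+(1-\alpha_t)\big((1-\eta)x_t+\eta W(x_t,\mathcal G_t)x_t\big). \tag{2}$$

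Throughout, $\beta>0$, $\eta\in(0,1)$, and the step sizes $\alpha_t\in[0,1]$ satisfy

*(a)* $\alpha_t\to0$, and

*(b)* $\sum_t\alpha_t=\infty$.

We write $\alpha(J):=\sum_{t\in J}\alpha_t$.

**Assumption 3:** Each $f_i$ is $\rho$-strongly convex, with $\rho>0$, and has a $K$-Lipschitz gradient.

**Assumption 4:** Some nonempty family $\tilde K\subseteq G$ has a strongly connected union at every state, and each of its members equals $\mathcal G_t$ for infinitely many $t$.

Under Assumption 3, problem (1) has a unique solution $x^*=(s^*,\dots,s^*)$, characterized by $\sum_i\nabla f_i(s^*)=0$. Theorem 1 of [1] asserts that Assumptions 1–4 and $\beta\in(0,2/K)$ imply $x_t\to x^*$ for every $x_0$.

**Theorem 1 (Counterexample):** There is an instance with two agents and state-independent weights that satisfies all hypotheses of [1, Theorem 1], and in which (2) converges for no initial point.

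*Proof:* Take $n=1$, $f_1(s)=\frac12(s-1)^2$, and $f_2(s)=\frac12(s+1)^2$. Then $\rho=K=1$ and $x^*=0$. Let $\beta=1$, $\eta=2/3$, and $\alpha_t=1/(1+t)$. At the times $t=1,2,4,8,\dots$, link the agents with the weight matrix

$$\begin{pmatrix}1/4&3/4\\3/4&1/4\end{pmatrix}.$$

At all other times use the graph without edges, whose weight matrix is $I$. Assumptions 1–4 hold, with $\tilde K$ consisting of the linked graph.

Put $d=(1,-1)^T$. Since $y-\nabla f(y)=d$ for all $y$, iteration (2) reads

$$(t+1)x_{t+1}=d+tP_tx_t,$$

where $P_t$ has all entries equal to $1/2$ when $t$ is a power of two, and $P_t=I$ otherwise. Thus $x_1=d$ for every $x_0$, and all later iterates are multiples of $d$. At a power of two we have $P_td=0$, so $(t+1)x_{t+1}=d$. Every other step adds $d$ to $tx_t$. Hence

$$x_t=\Big(1-\frac{2^k}{t}\Big)d\qquad\text{for }2^k<t\le2^{k+1},\ k\ge0. \tag{3}$$

In particular, $x_{2^{k+1}}=d/2$ for all $k$, whereas $x_{2^k+1}\to0$. $\blacksquare$

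**Remark 2:** The argument in [1] fails at two places in its Step 2. Display (35) there keeps a strict inequality after taking a lower limit. This leads to the claim that $\|x_t-x^*\|$ is eventually nonincreasing, which (3) contradicts. Later, convergence is deduced from boundedness and vanishing increments, an inference that fails for $\sin\sqrt t$. Since a deterministic graph sequence is a special random one, Theorem 1 also contradicts [6, Corollary 1].

In the example, the step sizes between successive communications sum to about $\ln2$, which is enough to separate the agents again. The repair is to make such sums vanish. A group may, however, stay isolated if its own optimum is already $s^*$.

**Definition 3:** A set $S\subseteq\mathcal V$ is *neutral* if $\sum_{i\in S}\nabla f_i(s^*)=0$. A window $J$ is *adequate* if, for every $y$, all connected components of $\Gamma(J,y)$ are neutral.

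The set $\mathcal V$ is neutral, so **every connected window is adequate**, whatever the costs.

**Assumption 5:** There are times $0\le t_0<t_1<\cdots$ such that the windows $J_k=[t_k,t_{k+1})$ are adequate and $\alpha(J_k)\to0$.

Assumption 4 already provides consecutive connected windows: end each window once every member of $\tilde K$ has appeared. The only new demand is $\alpha(J_k)\to0$.

**Theorem 2 (Corrected theorem):** Under Assumptions 1, 3, and 5, the iterates (2) converge to $x^*$ from every initial point, for every $\beta>0$ and $\eta\in(0,1)$.

**Theorem 3 (Converse):** Let Assumptions 1 and 3 hold, and let the weights have fixed support. If the iterates (2) converge to $x^*$ from at least one initial point, then

*(i)* $\alpha(J)\to0$ along every sequence of inadequate windows $J$ whose left endpoints tend to infinity, and

*(ii)* Assumption 5 holds.

Theorem 3 is proved in Appendix A.

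*Proof of Theorem 2:* The argument has three parts.

*Step 1:* A descent inequality bounds the iterates.

*Step 2:* On a window with almost no descent, the state is almost constant.

*Step 3:* On every late window, the error ends small or decreases.

Stochastic matrices fix $x^*$, so translating the iterates and the arguments of $f$ and $W$ preserves (2). We may therefore assume $x^*=0$. Write

$$V_t=\|x_t\|^2,\quad g_t=\nabla f(x_t),\quad W_t=W(x_t,\mathcal G_t),$$

$$a_t=\beta\alpha_t,\quad A_k=\beta\,\alpha(J_k),\quad \eta_t=(1-\alpha_t)\eta.$$

Then (2) becomes

$$x_{t+1}=M_tx_t-a_tg_t,\qquad M_t:=(1-\eta_t)I+\eta_tW_t, \tag{4}$$

and each $M_t$ is doubly stochastic.

***Step 1.*** Put $u_t=x_t-a_tg_t/(1-\eta_t)$, so that $x_{t+1}=(1-\eta_t)u_t+\eta_tW_tx_t$. The identity

$$\|(1-\theta)u+\theta v\|^2=(1-\theta)\|u\|^2+\theta\|v\|^2-\theta(1-\theta)\|u-v\|^2$$

and the bound $\|W_tx_t\|\le\|x_t\|$ give

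$$V_{t+1}\le V_t-a_tp_t-\eta_t(1-\eta_t)\|u_t-W_tx_t\|^2, \tag{5}$$

where $p_t:=2\langle g_t,x_t\rangle-a_t\|g_t\|^2/(1-\eta_t)$.

Let $b=\|\nabla f(0)\|$ and $c=1+2b^2/\rho$. By Assumption 3, for all large $t$,

$$p_t\ge2\rho V_t-2b\|x_t\|-\frac{a_t(K\|x_t\|+b)^2}{1-\eta}\ge\rho V_t-c. \tag{6}$$

Indeed, the first subtracted term is at most $\rho V_t/2+2b^2/\rho$, and the second is at most $\rho V_t/2+1$ once $a_t$ is small. For large $t$ we also have $\rho a_t\le1$, so

$$V_{t+1}\le(1-\rho a_t)V_t+ca_t\le\max\{V_t,\,c/\rho\}. \tag{7}$$

Thus $x_t$ and $g_t$ are bounded.

***Step 2.*** Suppose that, along a subsequence of indices $k$,

$$x_{t_k}\to y\qquad\text{and}\qquad V_{t_{k+1}}\ge V_{t_k}-o(1).$$

We show that, along this subsequence,

$$\max_{t_k\le t\le t_{k+1}}\|x_t-y\|\to0,\qquad\text{and that}\qquad\langle\nabla f(0),y\rangle=0. \tag{8}$$

Summing (5) over $J_k$ and using $p_t\ge-c$ gives

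$$\sum_{t\in J_k}\eta_t(1-\eta_t)\|u_t-W_tx_t\|^2\le V_{t_k}-V_{t_{k+1}}+cA_k\le o(1).$$

Since $\eta_t\to\eta\in(0,1)$ and $a_tg_t\to0$, this and (4) yield

$$\max_{t\in J_k}\|x_t-W_tx_t\|\to0,\qquad\max_{t\in J_k}\|x_{t+1}-x_t\|\to0. \tag{9}$$

Take any $\delta>0$ smaller than all nonzero distances $\|y_i-y_j\|$. Suppose that for infinitely many of our $k$ there is a time $\tau_k\in[t_k,t_{k+1}]$ with $\|x_{\tau_k}-y\|\ge\delta$, and choose the first such time. Along these $k$:

- $\|x_{\tau_k}-y\|\to\delta$, by $x_{t_k}\to y$ and (9).
- $V_{\tau_k}\ge V_{t_{k+1}}-cA_k\ge\|y\|^2-o(1)$, by the first inequality in (7).
- $\|x_{\tau_k}-\Phi_kx_{t_k}\|\le A_k\sup_t\|g_t\|\to0$, where $\Phi_k=M_{\tau_k-1}\cdots M_{t_k}$, by (4) and Lemma 1.

Let $\Phi$ be a limit point of the doubly stochastic matrices $\Phi_k$, and put $z=\Phi y$. Then $\|z-y\|=\delta$ and $\|z\|\ge\|y\|$. By Lemma 1, each $z_i$ equals some $y_j$. Since $\|z_i-y_i\|\le\delta$, the choice of $\delta$ forces $z_i=y_i$ for all $i$, contradicting $\|z-y\|=\delta$. As $\delta$ can be arbitrarily small, the first half of (8) follows.

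Because $G$ is finite, infinitely many of our windows $J_k$ use the same set $H$ of graphs. By (9), the first half of (8), and continuity, $W(y,\mathcal G)y=y$ for every $\mathcal G\in H$. Lemma 1 now shows that, for any such window, $y_i$ is constant on each component of $\Gamma(J_k,y)$. These components are neutral, so $\sum_i\langle\nabla f_i(0),y_i\rangle=0$. This proves (8).

***Step 3.*** Fix $\varepsilon>0$. We claim that, for all large $k$,

$$V_{t_{k+1}}\le\max\{\varepsilon,\ V_{t_k}-\rho\varepsilon A_k\}. \tag{10}$$

Otherwise (10) fails along a subsequence, and by Step 1 we may assume that $x_{t_k}\to y$ along it. Step 2 applies because $A_k\to0$. By (8), we have $\|y\|^2=\lim V_{t_{k+1}}\ge\varepsilon$ and, uniformly for $t\in J_k$,

$$p_t\to2\langle\nabla f(y),y\rangle=2\langle\nabla f(y)-\nabla f(0),y\rangle\ge2\rho\varepsilon.$$

Summing (5) over $J_k$ then gives $V_{t_{k+1}}\le V_{t_k}-\rho\varepsilon A_k$ for large $k$ in the subsequence. This contradicts the failure of (10).

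Since $\sum_kA_k=\infty$, inequality (10) brings $V_{t_k}$ into $[0,\varepsilon]$ and keeps it there. By (7), $V_t\le V_{t_k}+cA_k$ for $t\in J_k$ and large $k$. Hence $\limsup_tV_t\le\varepsilon$ for every $\varepsilon>0$. $\blacksquare$

**Remark 3:** The argument in [1] runs through its displays (9)–(49). It also draws on the Perron–Frobenius theorem, a matrix norm inequality, the contraction property of a gradient step, and Xu's lemma on recursive inequalities. None of these is needed above, and the restriction $\beta<2/K$ disappears. For windows of bounded length the proof is shorter still, because the first half of (8) follows at once from (9).

The following consequences are proved in Appendix B.

**Corollary 1:** Under Assumptions 1 and 3, the iterates (2) converge to $x^*$ from every initial point in each of these cases:

*(i)* The graph sequence is B-connected.

*(ii)* $\alpha_t=(1+t)^{-\zeta}$ with $\zeta\in(0,1]$, and there are consecutive connected windows $[t_k,t_{k+1})$ with $t_{k+1}-t_k=o(t_k^\zeta)$.

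*(iii)* Assumption 4 holds, and $\alpha_t=1/((k+1)|J_k|)$ for $t\in J_k$, where $J_0,J_1,\dots$ is any division of time into consecutive connected windows.

Thus each graph sequence allowed in [1] works with *some* step sizes. To cover *all* step sizes satisfying (a) and (b), one cannot in general dispense with B-connectivity.

**Corollary 2:** Let Assumptions 1 and 3 hold. Suppose that the weights have fixed support and that no nonempty proper subset of $\mathcal V$ is neutral. Then (2) converges to $x^*$ for all initial points and all step sizes satisfying (a) and (b) if and only if the graph sequence is B-connected.

## V. Example

**Example 1 (The warehouse problem of [1]):** Twenty robots have costs $f_i(s)=\frac12\|s-d_i\|^2$, where we assume that the points $d_i\in\Re^2$ are not all equal. The optimum $s^*$ is their mean. The robots form a path with 19 links. An active link has weight $0.25/(1+\|y_i-y_j\|^2)$, and the diagonal entries complete each row sum to one. Take $\beta=1$, $\eta=0.7$, and $\alpha_t=1/(1+t)$.

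Let link number $1+(k\bmod19)$ be the only active link during $[r_k,r_{k+1})$. Assumptions 1–4 hold and the weights have fixed support for each of the following schedules.

1. *$r_k=k$.* This is a periodic schedule, as simulated in [1]. Corollary 1(i) gives $x_t\to x^*$, in agreement with that simulation.

2. *$r_k=k^2$.* This schedule is not B-connected. The windows with $t_k=(19k)^2$ are connected and have length $o(t_k)$, so Corollary 1(ii) gives $x_t\to x^*$.

3. *$r_k=2^k-1$.* Choose a robot $i$ with $d_i\ne s^*$. The set $\{i\}$ is not neutral, and it is isolated during infinitely many of the windows $[r_k,r_{k+1})$. Each of them has step-size sum $\sum_{j=2^k}^{2^{k+1}-1}1/j\ge1/2$. By Theorem 3(i), the iterates converge to $x^*$ from no initial point.

The third schedule shows that the published theorem fails even when some link is active at every iteration.

## VI. Conclusion

Infinitely recurring connectivity does not guarantee convergence of the algorithm of [1]. For smooth strongly convex costs, continuous doubly stochastic weights, and nonsummable step sizes, convergence to the optimum does follow when the step-size sums over consecutive adequate windows vanish. For weights with fixed support, this condition is exact. When the support varies with the state, we have proved only that it is sufficient.

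## Appendix A

*Proof of Theorem 3:* If every subset of $\mathcal V$ is neutral, then every window is adequate. In that case (i) is vacuous and (ii) holds with $t_k=k$.

Otherwise, let $\mu>0$ be the least value of $\|\sum_{i\in S}\nabla f_i(s^*)\|$ over non-neutral sets $S$. For the convergent trajectory put $e_r=\sup_{t\ge r}\|x_t-x^*\|$, which decreases to zero. Choose $t_0$ with $mKe_{t_0}\le\mu/2$.

Let $J=[r,q)$ be inadequate, with $r\ge t_0$. By fixed support, $\Gamma(J,y)$ does not depend on $y$, and it has a non-neutral component $S$. For $t\in J$, the matrix $M_t$ has no weight between $S$ and its complement. Its columns sum to one, so it preserves the sum of the blocks in $S$. Hence (4) gives

$$\sum_{i\in S}(x_{i,r}-x_{i,q})=\beta\sum_{t\in J}\alpha_t\sum_{i\in S}\nabla f_i(x_{i,t}).$$

The left side has norm at most $2me_r$. Each inner sum on the right lies within $mKe_r\le\mu/2$ of the fixed vector $\sum_{i\in S}\nabla f_i(s^*)$, whose norm is at least $\mu$. Therefore

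$$\alpha(J)\le\frac{4m}{\beta\mu}\,e_r, \tag{11}$$

which proves (i).

Given $t_k$, condition (b) and (11) show that $[t_k,q)$ is adequate for large $q$. Let $t_{k+1}$ be the least $q>t_k$ for which it is adequate. Then $[t_k,t_{k+1}-1)$ is empty or inadequate, so

$$\alpha(J_k)\le\frac{4m}{\beta\mu}\,e_{t_k}+\alpha_{t_{k+1}-1}\to0.$$

This proves (ii). $\blacksquare$

## Appendix B

*Proof of Corollary 1:* By Theorem 2, it suffices to check Assumption 5. In case (i), take $t_k=kB$, so that $\alpha(J_k)\le B\sup_{t\ge kB}\alpha_t\to0$. In case (ii), $\alpha(J_k)\le(t_{k+1}-t_k)(1+t_k)^{-\zeta}\to0$. In case (iii), $\alpha(J_k)=1/(k+1)$, which also gives (a) and (b). $\blacksquare$

*Proof of Corollary 2:* Sufficiency is Corollary 1(i). If B-connectivity fails, there are arbitrarily long windows that are not connected. Their subwindows are not connected either, so we can choose disjoint such windows $L_1,L_2,\dots$, in increasing order, with $|L_k|=k$. They are inadequate because no nonempty proper subset of $\mathcal V$ is neutral.

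Set $\alpha_t=1/k$ on $L_k$ and $\alpha_t=1/(1+t)$ elsewhere. Then (a) and (b) hold, but $\alpha(L_k)=1$ for all $k$. Theorem 3(i) excludes convergence to $x^*$. $\blacksquare$
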